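# On the Rotations That No Translation Can Rescue in Ultrawideband-aided Inertial Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An ultrawideband (UWB) radio and an inertial measurement unit (IMU) are calibrated against each other by moving the body that carries them. The usual advice is to use three anchors and to excite every IMU axis. Some rotations defeat the calibration however the body is translated, the familiar example being rotation about a fixed axis. We ask for the complete list of such rotations, and how it depends on the anchors.

This report gives the answer for smooth motions, known anchors, noise-free continuous measurements, and unknown constant biases, lever arm and temporal offset. Every such rotation is a fixed-axis rotation, a uniform precession with arbitrary spin, or a member of an explicit family of tops. We determine which of these fail for each arrangement of anchors. Outside the three families, almost every translation makes the whole state globally identifiable from a single anchor, up to yaw about that anchor. If the angular velocity and angular acceleration vanish together at one instant, only the fixed-axis rotations remain on the list.

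## 1 Introduction

A tightly-coupled UWB-aided inertial system fuses IMU readings with ranges from a mobile radio to fixed anchors. Its unknowns include the IMU biases, the lever arm from the IMU to the radio, and the offset between the two clocks. Goudar [1] and Goudar and Schoellig [2] give sufficient conditions for local weak observability: three non-collinear anchors, a radio outside their plane, and excitation of all six IMU axes. They treat the temporal offset separately.

Their rank test shows that *some* input separates nearby states. An experiment, however, records one motion, and that motion can excite every axis and still fail. Let a rod turn end over end at a steady rate while spinning arbitrarily about its own length. Sliding the IMU along the rod then changes the accelerometer reading by a constant, which the bias absorbs. No translation of the rod, and no number of anchors, reveals the change.

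This suggests a question: **for which attitude histories does calibration fail under every translation?** We answer it for all the unknowns jointly, in the noise-free model of Section 2.

- Theorem 1 shows that, for any attitude history and almost every translation, one anchor identifies the temporal offset and the gyroscope bias. All remaining ambiguity comes from one linear equation that involves only the attitude.
- Theorem 2 finds every smooth attitude history for which that equation has a non-zero solution. Unless the axis of rotation is fixed, the solution is unique up to scale.
- Theorem 3 gives a necessary and sufficient condition for each arrangement of anchors. Corollary 1 simplifies it for motions that start from rest.

The failures we find occur under every translation, so they apply to any vehicle. The positive statements hold for almost every translation. They suit platforms that can translate and rotate independently, such as the hand-held wand of [2]. We do not classify the exceptional translations.

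## 2 System Modelling

We use the model of [1] without noise. The anchors are distinct known points $p_1,\dots,p_m$, with $m\ge1$. The world frame has its origin at $p_1=0$. The known vector $g\ne0$ represents gravity and defines the vertical.

### 2.1 System parameterization

The state is
$$x=(p,\ \dot p,\ R,\ b_a,\ b_\omega,\ \ell,\ t_d),$$
a point of a 19-dimensional manifold. Here $p$ and $R\in SO(3)$ are the position and attitude of the IMU. The biases $b_a,b_\omega$, the lever arm $\ell$ and the temporal offset $t_d$ are constant. The radio is at $y=p+R\ell$.

The true *translation* $p(t)$ and *attitude history* $R(t)$ are $C^\infty$ functions on $\mathbb R$. The body angular velocity $\omega$ is defined by $\dot R=R[\omega]_\times$.

### 2.2 Gyroscope and accelerometer model

Time is read on the UWB clock. The IMU reports
$$\omega_m(t-t_d)=\omega(t)+b_\omega,\qquad a_m(t-t_d)=f(t)+b_a,\qquad f=R^T(\ddot p+g).$$

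### 2.3 Motion model

A *candidate* $\hat x$ is a state, given at any one instant and propagated with the recorded IMU data. Its constant errors are
$$\tau=t_d-\hat t_d,\qquad \varepsilon=b_\omega-\hat b_\omega,\qquad \beta=b_a-\hat b_a,\qquad \lambda=\hat\ell-\ell .$$
They need not be small. The candidate moves according to
$$\dot{\hat R}=\hat R\,[\omega(t+\tau)+\varepsilon]_\times,\qquad \ddot{\hat p}=\hat R\,\big(f(t+\tau)+\beta\big)-g,\qquad \hat y=\hat p+\hat R\hat\ell. \tag{1}$$

### 2.4 Observation model

The ranges $|y-p_i|$ are recorded on a non-empty open interval $I$. A candidate is *consistent* if it reproduces all of them on $I$. An *unobservable direction* is a tangent vector at the true state along which the first variation of every squared range vanishes on $I$.

Let $G$ be the group of rotations that fix every anchor, and let $G_0$ be the subgroup that also fixes $g$. If the anchors lie on one vertical line, $G_0$ consists of the rotations about that line. Otherwise it is trivial. Rotating a whole motion by an element of $G_0$ changes no measurement.

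We call a motion **calibrating** if its consistent candidates are exactly the $G_0$-orbit of the true state, and every unobservable direction is tangent to that orbit.

Let $\mathcal P$ be the space of $\mathbb R^3$-valued polynomials of degree at most 39. With $R$ and $\ell$ fixed, a property holds for **almost every translation** if, for each smooth $p^0$, it holds for $p=p^0+q$ and Lebesgue-almost every $q\in\mathcal P$. In particular, an arbitrarily small $q$ suffices.

## 3 Observability and Identifiability analysis

The analyses in [1, 2] use the rank condition of Hermann and Krener [3], as does the two-axis condition for camera–IMU calibration in [4]. For GPS-aided navigation with a lever arm, Hong et al. [5] study the linearized system, and Tang et al. [6] give sufficient conditions for global observability. Wu et al. [7] find isolated false solutions in strapdown alignment. Jung [8] notes that one fixed anchor leaves yaw unobservable and that a second removes this freedom. Kelly [9] and Kelly, Kyaw and Giamou [10] describe trajectories along which a Galilean symmetry hides a delay.

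The closest work is that of Yang et al. [11, 12], who list degenerate motions for aided inertial calibration. These include pure translation, single-axis rotation, and motions with constant velocities or accelerations. Such lists exhibit failures without proving that there are no others. To our knowledge, the multi-axis precessions and tops found below are new, as is the completeness of the list.

The proof of Theorem 1 uses the perturbation method of Aeyels [13] and of Sauer, Yorke and Casdagli [14]. The supporting lemmas are proved in Appendix A.

### 3.1 Identifiability of the temporal offset and the gyroscope bias

The attitude history determines the vector space
$$\mathcal K=\{(\lambda,\beta,c)\in\mathbb R^9:\ \ddot R\lambda+R\beta=c\ \text{ on } I\}. \tag{2}$$
This equation has a mechanical meaning. Pivot the body at a fixed point in a uniform gravitational field $c$, and mount an accelerometer at the body point $\lambda$. Equation (2) says that the accelerometer reads the constant $-\beta$.

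**Theorem 1.** *Fix the anchors and a smooth attitude history. The following hold for almost every translation.*

**(T1)** *The consistent candidates are exactly those for which*
$$\tau=0,\quad\varepsilon=0,\quad \hat R=QR,\quad \hat y=Qy,\quad Q\in G,\quad (\lambda,\beta,Q^Tg-g)\in\mathcal K .$$

**(T2)** *With $\tau,\varepsilon,\beta,\lambda$ read as first variations, the unobservable directions are exactly those for which*
$$\tau=0,\quad\varepsilon=0,\quad\delta R=[\theta]_\times R,\quad \delta y=\theta\times y,\quad(\lambda,\beta,g\times\theta)\in\mathcal K,$$
*where $\theta$ is constant and $\theta\times p_i=0$ for all $i$.*

*Moreover, under every translation the listed candidates are consistent and the listed directions are unobservable.*

**Proof.** For a candidate with $\tau=0$, put $S=\hat RR^T$. Then (1) becomes
$$\dot S=S[R\varepsilon]_\times,\qquad \ddot{\hat y}=S\ddot y+F,\qquad F=S(g-\ddot R\ell+R\beta)-g+\frac{d^2(SR)}{dt^2}(\ell+\lambda). \tag{3}$$
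Neither $S$ nor $F$ depends on the translation. If $\varepsilon=0$, then $S$ is a constant $Q$ and
$$F=Q(\ddot R\lambda+R\beta+g)-g. \tag{4}$$
Thus the candidates in (T1) solve the motion model, and they are consistent under every translation.

For the converse, write $p=p^0+q$ and fix $t_0\in I$. For almost every $q$, the vectors $y,\dot y,\ddot y$ are independent at $t_0$. In particular, $y(t_0)\ne0$ and $y(I)$ spans $\mathbb R^3$.

Each step below gives 20 equations in at most 19 unknowns. In each system, every equation involves one more derivative of $y$ at $t_0$ than the previous one, with a non-zero coefficient. The derivative of the system with respect to $q$ is therefore triangular and has rank 20. By Lemma 1, the system has no solution for almost every $q$.

**Step I.** Consider candidates with $\tau\ne0$, parameterized by their state at $t_0$. Consistency with the first anchor requires
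$$\frac12\frac{d^j}{dt^j}\big(|\hat y|^2-|y|^2\big)(t_0)=0 \tag{5}$$
for $j=0,\dots,19$. By (1), the derivatives of $\hat y$ in these equations depend on $q$ only through its derivatives of order at most 19 at $t_0+\tau$. Hermite interpolation in $\mathcal P$ lets us keep those fixed while varying $q(t_0),\dots,q^{(19)}(t_0)$ freely. Under such variations, the coefficient of $y^{(j)}(t_0)$ in the $j$th equation is $-y(t_0)^T\ne0$. Hence, for almost every $q$, every consistent candidate has $\tau=0$.

**Step II.** Let $\tau=0$ and use (5) for $j=2,\dots,21$. By (3), the highest derivative of $y$ enters through
$$(S^T\hat y-y)\cdot y^{(j)}.$$
Apply Lemma 1 on the open set where $\hat y(t_0)\ne S(t_0)y(t_0)$, and do so for every rational $t_0\in I$. By continuity, for almost every $q$, every consistent candidate satisfies $\hat y=Sy$ on $I$.

**Step III.** Substituting $\hat y=Sy$ into (3) gives
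$$2\dot S\dot y+\ddot Sy=F. \tag{6}$$
If $\varepsilon\ne0$, some row of $\dot S(t_0)$ is non-zero. Differentiate the corresponding component of (6) $j$ times, for $j=0,\dots,19$. The coefficient of $y^{(j+1)}(t_0)$ is twice that row. Lemma 1, applied once for each row, shows that $\varepsilon=0$ for almost every $q$.

Now $S=Q$ is constant and $F=0$, so (4) gives $(\lambda,\beta,Q^Tg-g)\in\mathcal K$. The other anchors require $y\cdot(Q^Tp_i-p_i)=0$ on $I$. Since $y(I)$ spans $\mathbb R^3$, we obtain $Q\in G$. This proves (T1).

**Step IV.** For a tangent vector, define $\theta(t)$ and $\xi(t)$ by
$$\delta R=[\theta]_\times R+\tau\dot R,\qquad \delta y=\theta\times y+\tau\dot y+\xi .$$
The shifted functions $\hat R(t-\tau)$ and $\hat y(t-\tau)$ satisfy (3). Linearizing that equation gives
$$\dot\theta=R\varepsilon,\qquad \ddot\xi=F_1-2\dot\theta\times\dot y-\ddot\theta\times y, \tag{7}$$
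where $F_1$ does not depend on the translation. By (4), $F_1=\ddot R\lambda+R\beta-g\times\theta$ when $\varepsilon=0$. So the directions in (T2) are unobservable under every translation.

Conversely, use $\tau,\varepsilon,\beta,\lambda,\theta(t_0),\xi(t_0),\dot\xi(t_0)$ as the 19 unknowns. The first anchor requires
$$y\cdot(\tau\dot y+\xi)=0\quad\text{on } I.$$
By (7), $\xi^{(j)}(t_0)$ involves only derivatives of $y$ of order less than $j$. We apply Lemma 1 three more times, with $j=0,\dots,19$.

1. If $\tau\ne0$, the $j$th derivative of the displayed condition has leading term $\tau\,y\cdot y^{(j+1)}$. Hence $\tau=0$.
2. The leading term is then $\xi\cdot y^{(j)}$. Hence $\xi$ vanishes at every rational $t_0\in I$, and so on $I$.
3. Equation (7) now reads $2\dot\theta\times\dot y+\ddot\theta\times y=F_1$. The argument of Step III gives $\varepsilon=0$.

Thus $\theta$ is constant and $F_1=0$. The other anchors require $y\cdot(\theta\times p_i)=0$ on $I$, so $\theta\times p_i=0$. This proves (T2). ∎

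The words "almost every" cannot be dropped for any attitude history. Suppose that $\dot y=R\lambda_0$ for a constant $\lambda_0$. Then $\tau=1$, $\lambda=-\lambda_0$, $\xi=-\dot y$ and $\theta=\varepsilon=\beta=0$ solve (7) with $\delta y=0$. This is the familiar confusion between a latency and an along-track lever arm.

### 3.2 Classification of the degenerate rotations

**Theorem 2.** *For a smooth attitude history, $\mathcal K\neq\{0\}$ if and only if one of the following holds on $I$.*

**(R1) Fixed axis.** *The vector $Re$ is constant for some unit vector $e$. This includes the case of no rotation.*

**(R2) Uniform precession with arbitrary spin.** *For unit vectors $n,e$, a constant $\nu\ne0$, a rotation $R_0$ and a smooth function $\psi$,*
$$R(t)=\exp(\nu t[n]_\times)\,R_0\,\exp(\psi(t)[e]_\times).$$
*We call $n$ the axis, and define the cone angle $\alpha$ by $\cos\alpha=n\cdot R_0e$.*

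**(R3) Top.** *There are constants $M>0$, $k\in\mathbb R$ and $c\in\mathbb R^3\setminus\{0\}$ such that $\gamma=R^Tc$ is constant on no subinterval and, in some right-handed orthonormal body basis,*
$$\begin{aligned}
T_1&:=\omega_1^2+\omega_2^2+\gamma_3-k=0,\\
T_2&:=\omega_2(\gamma_1-M)-\omega_1\gamma_2=0,\\
T_3&:=M\omega_1\omega_3-k\gamma_3-\tfrac52M\gamma_1+|c|^2+\tfrac32M^2=0 .
\end{aligned} \tag{8}$$
*We call $n=c/|c|$ the axis.*

*In these cases $\mathcal K$ contains, respectively,*
$$(e,0,0),\qquad (e,\ \nu^2e,\ \nu^2\cos\alpha\;n),\qquad (e_3,\ \tfrac32Me_1+ke_3,\ c). \tag{9}$$
*If (R1) does not hold, then $\dim\mathcal K\le1$.*

**Proof.**

**Step I.** Take $\lambda=e_3$ and $\beta=\frac32Me_1+ke_3$ with $M\ge0$, and put $\gamma=R^Tc$. In the body frame, equation (2) is
$$\dot\omega\times e_3+\omega\times(\omega\times e_3)+\beta=\gamma.$$
Its components are $E_1=E_2=T_1=0$, where
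$$E_1=\dot\omega_2+\omega_1\omega_3+\tfrac32M-\gamma_1,\qquad E_2=-\dot\omega_1+\omega_2\omega_3-\gamma_2 .$$
Using $\dot\gamma=\gamma\times\omega$ and $|\gamma|=|c|$, we obtain three identities that hold for every motion:
$$\begin{aligned}
\dot\gamma_3&=T_2+M\omega_2,\\
\dot T_1&=2(\omega_2E_1-\omega_1E_2)+3T_2,\\
\dot T_2&=(\gamma_1-M)E_1+\gamma_2E_2+T_3-\gamma_3T_1 .
\end{aligned} \tag{10}$$

**Step II.** We check that the vectors (9) belong to $\mathcal K$. The case (R1) is immediate. In case (R2), the vector $u=Re$ satisfies $\ddot u=-\nu^2(u-\cos\alpha\;n)$, as required.

In case (R3), put $\Omega=(\omega_1,\omega_2)$ and $\Gamma=(\gamma_1-M,\gamma_2)$. These are parallel because $T_2=0$. By (10), $(E_1,E_2)$ is parallel to $\Omega$ and perpendicular to $\Gamma$. It therefore vanishes wherever both are non-zero.

If $\Gamma=0$ on an interval, then $\gamma_1$ and $\gamma_2$ are constant there. If $\Omega=0$ on an interval, then $T_1=T_3=0$ makes $\gamma_3$ and $\gamma_1$ constant there. Since $|\gamma|$ is constant, either case makes $\gamma$ constant on that interval, which (R3) excludes. Hence $E_1=E_2=0$ on a dense set, and so on $I$.

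**Step III.** Conversely, suppose that (R1) fails, and let $(\lambda,\beta,c)$ be a non-zero element of $\mathcal K$. Then $\lambda\ne0$, since otherwise $R\beta=c$ with $\beta\ne0$. After scaling and choosing the body basis, we are in the setting of Step I. Equations (10) give $T_2=T_3=0$.

Suppose first that $M=0$, and let $u=Re_3$. By (10), $c\cdot u=\gamma_3$ is constant. Hence $|\dot u|^2=k-\gamma_3$ is constant, and it is non-zero because (R1) fails. If $c\ne0$, then $u$ moves on a circle about $c$. If $c=0$, then $\ddot u=-ku$, so $u\times\dot u$ is constant and $u$ moves on a great circle. In both cases $u(t)=\exp(\nu t[n]_\times)u_0$ with $\nu\neq0$. The rotation $\exp(-\nu t[n]_\times)R(t)$ then sends $e_3$ to the constant $u_0$, which gives (R2).

Now suppose that $M>0$. To obtain (R3), it suffices to show that $\gamma$ is constant on no subinterval, since this also forces $c\ne0$. Suppose that $\gamma$ is constant on an open subinterval $J$. On $J$, equation (10) gives $\omega_2=0$, and $T_1=0$ makes $\omega_1$ constant.

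- If $\omega_1=0$ on $J$, then $Re_3$ is constant on $J$. By Lemma 2 it is constant on $I$.
- Suppose $\omega_1\ne0$ on $J$. Wherever $\omega_1\ne0$, the equation $T_3=0$ expresses $\omega_3$ smoothly in terms of $\omega_1$ and $\gamma$. There, $E_1=E_2=0$ and $\dot\gamma=\gamma\times\omega$ form a smooth autonomous system for $(\omega_1,\omega_2,\gamma)$. The solution is at an equilibrium on $J$, so by uniqueness it stays there throughout $I$. Hence $\omega$ is constant on $I$.

Both alternatives imply (R1), a contradiction.

**Step IV.** Suppose that (R1) fails and $\dim\mathcal K\ge2$. By the first paragraph of Step III, the projection $(\lambda,\beta,c)\mapsto\lambda$ is injective on $\mathcal K$. Lemma 3 then gives $\omega\times\dot\omega=0$ on $I$. So the line spanned by $\omega$ is locally constant wherever $\omega\ne0$.

By Lemma 2, $\omega$ and $\dot\omega$ never vanish together. Each zero $t_*$ of $\omega$ is therefore isolated, and $\omega(t)/(t-t_*)\to\dot\omega(t_*)\ne0$. Hence the line is the same on both sides of $t_*$. It is thus constant on $I$, which implies (R1), a contradiction. ∎

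**Example 1.** Let $R=\exp(t[e_1]_\times)\exp(t^2[e_3]_\times)$, a precession with $\alpha=\pi/2$. Then
$$\omega=(\cos t^2,\ -\sin t^2,\ 2t).$$
The three gyroscope signals and the constant function are linearly independent on every interval. Nevertheless, $\hat\ell=\ell+\rho e_3$ and $\hat b_a=b_a-\rho e_3$ give a consistent candidate for every $\rho$, every translation and every set of anchors.

This does not contradict a rank condition, which ranges over all inputs. It shows that the three-axis excitation of [1, 2] cannot serve as a test of a given recording. Since $\hat R=R$ and $\hat y=y$, the ambiguity persists if the radio is replaced by a camera or a full pose sensor.

**Example 2.** Choose $c\ne0$ and $k,M>|c|$. Equations (8) are solved by
$$(\omega_1,\omega_2)=\sqrt{\frac{k-\gamma_3}{(\gamma_1-M)^2+\gamma_2^2}}\;(\gamma_1-M,\ \gamma_2),\qquad
\omega_3=\frac{k\gamma_3+\frac52M\gamma_1-|c|^2-\frac32M^2}{M\omega_1}.$$
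These functions are analytic on the sphere $|\gamma|=|c|$, and $\omega_1$ never vanishes. Hence $\dot R=R[\omega(R^Tc)]_\times$ has an analytic solution for all time from any initial attitude.

Start with $\gamma=|c|e_3$. At that instant $\dot\gamma_2=|c|\omega_1\ne0$, $\omega_2=0$ and $\dot\omega_2\ne0$, so $\omega\times\dot\omega\ne0$. By analyticity, the motion satisfies (R3) and fails (R1) on every interval. It also fails (R2), because $\dim\mathcal K=1$ and its $\beta$ is not parallel to its $\lambda$. The tops are therefore a separate family, and they occur with every axis.

### 3.3 Observability for each arrangement of anchors

**Theorem 3.** *Fix the anchors and a smooth attitude history. If (C1) or (C2) holds, no translation makes the motion calibrating. Otherwise, almost every translation does.*

**(C1)** *The attitude history satisfies (R1), or satisfies (R2) with $\alpha=\pi/2$.*

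**(C2)** *Condition (C1) fails, the attitude history satisfies (R2) or (R3) with axis $n$, and either there is only one anchor or the anchors lie on a non-vertical line perpendicular to $n$.*

*Under (C1), the consistent lever arms contain a whole line. Under (C2), the following hold for almost every translation, modulo $G_0$:*

- *If $n$ is not horizontal, there is exactly one false consistent candidate and no non-zero unobservable direction.*
- *If $n$ is horizontal, there is no false consistent candidate, and the unobservable directions form a line.*

**Proof.** We apply Theorem 1 throughout.

**Step I.** If none of (R1)–(R3) holds, then $\mathcal K=\{0\}$. In (T1) this forces $\lambda=\beta=0$ and $Q\in G_0$. In (T2) it forces $\lambda=\beta=0$ and $g\times\theta=0$. So almost every translation is calibrating.

Under (C1), (9) supplies an element $(\lambda,\beta,0)\in\mathcal K$ with $\lambda\ne0$. Its multiples, with $Q$ the identity, give consistent candidates under every translation.

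**Step II.** In the remaining cases, Theorem 2 shows that $\mathcal K$ is a line and that $(\lambda,\beta,c)\mapsto c$ maps it bijectively onto $\mathbb Rn$. The map $Q\mapsto Q^Tg$ identifies the cosets $G_0Q$ with the orbit $O=\{Q^Tg:Q\in G\}$. Modulo $G_0$, the candidates in (T1) therefore correspond to
$$O\cap(g+\mathbb Rn),$$
and the directions in (T2) correspond to $T_gO\cap\mathbb Rn$, where $T_gO$ is the tangent space of $O$ at $g$.

**Step III.** If the anchors are not collinear, or if there are at least two and they lie on a vertical line, then $O=\{g\}$. Almost every translation is calibrating.

Otherwise the span $L$ of the anchors is $\{0\}$ or a non-vertical line, and
$$O=\{g':|g'|=|g|,\ g'-g\perp L\},\qquad T_gO=(L+\mathbb Rg)^\perp .$$
The line $g+\mathbb Rn$ meets the sphere $|g'|=|g|$ only at $g$ and $g-2(g\cdot n)n$. Hence it meets $O$ at a second point exactly when $n\perp L$ and $g\cdot n\ne0$. Also, $n\in T_gO$ exactly when $n\perp L$ and $g\cdot n=0$. These are the two alternatives under (C2). By the last sentence of Theorem 1, the false candidate or the unobservable direction is present under every translation. ∎

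This settles what the third anchor of [1] contributes when the translation is free. Start with two anchors on a non-vertical baseline, and add a third off that line. The attitude histories it rescues are exactly the precessions and tops outside (C1) whose axis is perpendicular to the baseline.

**Corollary 1.** *Suppose that $\omega=\dot\omega=0$ at some instant in the closure of $I$. For any non-empty set of anchors, the following are equivalent:*

1. *Some translation makes the motion calibrating.*
2. *Almost every translation makes the motion calibrating.*
3. *The attitude history does not have a fixed axis on $I$.*

**Proof.** Clearly 2 implies 1, and 1 implies 3 by (C1). Assume 3, and let $(\lambda,\beta,c)\in\mathcal K$. At the given instant $\ddot R=0$, so $R\lambda$ is constant by Lemma 2. Hence $\lambda=0$. Then $R\beta=c$, so $\beta=c=0$. Thus $\mathcal K=\{0\}$, and Theorem 1 gives 2. ∎

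## Appendix A: Lemmas and their proofs

**Lemma 1.** *Let $X$ be a second-countable smooth manifold of dimension at most 19, and let $\mathcal U\subset X\times\mathcal P$ be open. Suppose that $\Phi:\mathcal U\to\mathbb R^{20}$ is smooth and that $\partial\Phi/\partial q$ has rank 20 everywhere. Then, for almost every $q$, there is no $x$ with $(x,q)\in\mathcal U$ and $\Phi(x,q)=0$.*

**Proof.** The zero set of $\Phi$ is empty or a submanifold of dimension at most $\dim\mathcal P-1$. Its projection to $\mathcal P$ is a smooth image of a lower-dimensional manifold, so it has measure zero. ∎

**Lemma 2.** *Let $(\lambda,\beta,c)\in\mathcal K$ and $u=R\lambda$. If $\ddot u(t_*)=0$ at some $t_*$ in the closure of $I$, then $u$ is constant on $I$.*

**Proof.** Put $h=|\dot u|^2$. Since $|u|$ is constant,
$$h=-u\cdot\ddot u=\lambda\cdot\beta-c\cdot u,\qquad\text{so}\qquad \ddot h=-c\cdot\ddot u .$$
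Expanding $|\beta|^2=|c-\ddot u|^2$ gives
$$2\ddot h+|\ddot u|^2=|\beta|^2-|c|^2 .$$
By continuity these identities extend to $t_*$. There $R\beta=c$, so the right-hand side is zero and $h$ is concave. Also $h(t_*)=-u\cdot\ddot u=0$ and $\dot h(t_*)=2\dot u\cdot\ddot u=0$. A concave function lies below its tangent, so $h\le0$. Hence $\dot u=0$ on $I$. ∎

**Lemma 3.** *If $\mathcal K$ contains two elements whose $\lambda$-components are independent, then $\omega\times\dot\omega=0$ on $I$.*

**Proof.** Taking linear combinations, we may assume that the two $\lambda$-components are orthonormal vectors $e_1,e_2$. Put $e_3=e_1\times e_2$ and
$$U=R(e_1+ie_2),\qquad N=Re_3,\qquad \chi=-\omega_2+i\omega_1,\qquad\zeta=\omega_3 .$$
The vectors $U,\bar U,N$ form a basis of $\mathbb C^3$, and
$$\dot U=-i\zeta U+\chi N,\qquad \dot N=-\tfrac12(\bar\chi U+\chi\bar U).$$
The hypothesis gives constants $a,\mu\in\mathbb R$ and $\sigma,b\in\mathbb C$ for which
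$$C=\ddot U+(a+3i\mu)U-\tfrac32i\sigma\bar U+3bN$$
is constant. Rotating $(e_1,e_2)$ multiplies $\sigma$ by an arbitrary phase, and rescaling time multiplies it by an arbitrary positive number. We may therefore assume $\sigma\in\{0,1\}$.

The coordinates of $C$ in the basis $U,\bar U,N$ are
$$C_1=a+3i\mu-i\dot\zeta-\zeta^2-\tfrac12|\chi|^2,\qquad C_2=-\tfrac32i\sigma-\tfrac12\chi^2,\qquad C_3=3b+\dot\chi-i\zeta\chi .$$
The equation $\dot C=0$ reads
$$\dot C_2+i\zeta C_2=\tfrac12\chi C_3,\qquad \dot C_1-i\zeta C_1=\tfrac12\bar\chi C_3,\qquad \dot C_3+\chi C_1+\bar\chi C_2=0 .$$
Put $W=\zeta^2+|\chi|^2-a$, and split the middle equation into real and imaginary parts. We obtain
$$\chi(\dot\chi+b)=\sigma\zeta, \tag{11}$$
$$\zeta(\dot\zeta-\mu)=-\tfrac12\operatorname{Re}\big(\bar\chi(\dot\chi+b)\big), \tag{12}$$
$$\ddot\zeta=\zeta W-\tfrac12\operatorname{Im}\big(\bar\chi(\dot\chi+3b)\big), \tag{13}$$
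$$\ddot\chi=\chi W+i\zeta\dot\chi+i(2\dot\zeta-3\mu)\chi+\tfrac32i\sigma\bar\chi . \tag{14}$$

Open intervals of the following kinds have dense union in $I$. By continuity, it suffices to show that $\omega$ stays on a fixed line on each of them.

*Case 1: $\chi\equiv0$.* Then $\omega$ is parallel to $e_3$.

*Case 2: $\zeta\equiv0$ and $\chi\ne0$.* Equation (11) gives $\dot\chi=-b$, and (13) then gives $\operatorname{Im}(\bar\chi\dot\chi)=0$. So the argument of $\chi$ is constant.

*Case 3: $\chi\zeta\ne0$ and $\sigma=0$.* Equations (11) and (12) give $\dot\chi=-b$ and $\dot\zeta=\mu$, so $\omega$ is affine in $t$. By (13), the polynomial $\zeta W$ has degree at most one. If $\omega$ were not constant, $W$ would have degree two. Hence $\omega$ is constant.

*Case 4: $\chi\zeta\ne0$ and $\sigma=1$.* Put $\eta=\bar\chi$ and $s=\chi/\eta$. Equations (11) and (12) become
$$\dot\chi=\frac\zeta\chi-b,\qquad\dot\eta=\frac\zeta\eta-\bar b,\qquad \dot\zeta=D:=\mu-\tfrac14(s+s^{-1}).$$
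Differentiating once more gives
$$\ddot\chi=\frac D\chi-\frac{\zeta\dot\chi}{\chi^2},\qquad \ddot\zeta=-\tfrac14(s-s^{-1})\Big(\frac{\dot\chi}\chi-\frac{\dot\eta}\eta\Big).$$
Substitute these expressions into (14), its conjugate, and (13). This gives three algebraic equations:
$$W=D(\chi^{-2}-2i)-\Big(\frac{\zeta^2}{\chi^2}-\frac{b\zeta}{\chi}\Big)(\chi^{-2}+i)+3i\mu-\frac{3i}{2s}, \tag{15}$$
$$W=D(\eta^{-2}+2i)-\Big(\frac{\zeta^2}{\eta^2}-\frac{\bar b\zeta}{\eta}\Big)(\eta^{-2}-i)-3i\mu+\frac{3is}{2}, \tag{16}$$
$$W=\frac{s-s^{-1}}4\Big(i+\eta^{-2}-\chi^{-2}+\frac b{\zeta\chi}-\frac{\bar b}{\zeta\eta}\Big)+\frac{i(\bar b\chi-b\eta)}{2\zeta}. \tag{17}$$
By Lemma 4, the continuous function $s(t)$ takes finitely many values, so it is constant. Thus $\chi=re^{i\phi}$ with $r>0$ and $\phi$ constant, and $\dot\zeta=\mu-\frac12\cos2\phi$. Multiply (14) by $e^{-i\phi}$ and take the imaginary part:
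$$0=\zeta\dot r+(2\dot\zeta-3\mu)r+\tfrac32r\cos2\phi=\zeta\dot r-\dot\zeta r .$$
Hence $r/\zeta$ is constant, and so is the direction of $\omega$. ∎

**Lemma 4.** *Fix $a,\mu,b$, and regard $\chi,\eta,\zeta$ as independent non-zero complex variables. Put $s=\chi/\eta$, $D=\mu-\frac14(s+s^{-1})$ and $W=\zeta^2+\chi\eta-a$. Then $s$ takes only finitely many values on the solution set of (15)–(17).*

**Proof.** Chevalley's theorem states that the image of a constructible set under a regular map is constructible [15, Theorem 3.16]. A constructible subset of $\mathbb C$ is finite or has finite complement. It therefore suffices to show that $s$ is bounded on the solution set.

Suppose that $|s|\to\infty$ along a sequence of solutions. Put $v=\eta^2$ and $Z=\zeta^2/(\chi\eta)$. Then
$$\chi^2=s^2v,\qquad \frac{\zeta^2}{\chi^2}=\frac Zs,\qquad\frac{\zeta^2}{\eta^2}=Zs,\qquad \frac Ws=v(Z+1)+o(1),\qquad\frac Ds\to-\frac14 .$$
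Dividing (16) and (17) by $s$ gives
$$v(Z+1)=-\frac1{4v}+i-(v^{-1}-i)\big(Z+o(1)|Z|^{1/2}\big)+o(1)\big(1+|v|^{-1}\big), \tag{18}$$
$$v(Z+1)=\frac1{4v}+\frac i4+o(1)\big(1+|v|^{-1}\big)\big(1+|Z|^{-1/2}\big). \tag{19}$$
After passing to a subsequence, either $v\to0$ or $1/v$ converges to some $\kappa\in\mathbb C$.

Suppose that $v\to0$. Multiplying (18) by $v$ gives
$$(1+o(1))Z+o(1)|Z|^{1/2}=-\tfrac14+o(1),$$
so $Z\to-\frac14$. Multiplying (19) by $v$ then gives $0=\frac14$ in the limit, which is false.

Suppose that $1/v\to\kappa$. Dividing (15) by $s$ gives
$$v(Z+1)=\tfrac i2+o(1)(1+|Z|).$$
Since $1/v$ is bounded, so is $Z$. Hence $v(Z+1)\to i/2$ and $Z\to i\kappa/2-1$. The limit of (18) simplifies to
$$2\kappa^2+i\kappa+2=0. \tag{20}$$
If $Z\to0$, then $\kappa=-2i$. Otherwise the error term in (19) tends to zero, and (19) gives $\kappa=i$. At these two values the left-hand side of (20) equals $-4$ and $-1$, respectively. This contradiction shows that $s$ is bounded. ∎
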